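# A Short Proof of the Tight Regret Bound for Infinite-armed Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear contextual bandits are a basic model of repeated decision making with side information. For changing infinite action sets in dimension $d$ and horizon $T$, Li, Wang, Chen and Zhou showed that their VCL-SupLinUCB algorithm has regret $O(d\sqrt{T\log T})$ up to iterated logarithms, in a form that controls both the mean and the upper tail. We give a short, self-contained proof of their theorem for the same algorithm. The varying confidence levels amount to one deterministic width threshold per layer, and the analysis then reduces to two counting bounds and one geometric series. The resulting bound is slightly stronger than the original. After one parameter is retuned, it contains no iterated logarithm.

## 1 Introduction

Linear contextual bandits model sequential choices among actions described by feature vectors [1, 2, 4, 5]. In each period $t=1,\dots,T$, a player is shown a set $D_t\subseteq\mathbb R^d$, picks $x_t\in D_t$, and observes
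$$r_t=x_t^\top\theta+\xi_t .$$
The vector $\theta$ is unknown and satisfies $\|\theta\|_2\le1$. The noises $\xi_t$ are independent, with $\mathbb E e^{s\xi_t}\le e^{s^2/2}$ for all real $s$. The regret is
$$R_T=\sum_{t=1}^T\Big(\max_{x\in D_t}x^\top\theta-x_t^\top\theta\Big).$$
Our aim is an elementary proof of the regret bound of Li, Wang, Chen and Zhou [10], which allows the sets $D_t$ to be infinite.

### 1.1 Policies and action domains

We use the model of [10]. The sets $D_1,\dots,D_T$ are arbitrary nonempty closed subsets of the Euclidean unit ball, fixed before play begins. A policy knows $d$ and $T$, and chooses $x_t$ using $D_t$ and its past observations. We write $(a)_+=\max\{a,0\}$ and $\|x\|_A=\sqrt{x^\top Ax}$.

### 1.2 Existing work and our results

| Reference | Policy | Worst-case expected regret |
|---|---|---|
| Dani et al. [5] | ConfidenceBall | $O(d\sqrt{T\log^3T})$ |
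| Abbasi-Yadkori et al. [1] | OFUL | $O(d\sqrt T\log T)$ |
| Li, Wang and Zhou [11] | any (large $T$) | $\Omega(d\sqrt{T\log T})$ |
| Li, Wang, Chen and Zhou [10] | VCL-SupLinUCB | $O(d\sqrt{T\log T}\,\log\log T)$ |
| Zhang [12] | Feel-Good Thompson Sampling | $O(d\sqrt{T\log T})$ |
| **This paper** | VCL-SupLinUCB, tuned as in [10] | $O(d\sqrt{T\log T\log\log T})$ |
| **This paper** | VCL-SupLinUCB, retuned | $O(d\sqrt{T\log(1+T/d)})$ |

The main theorem of [10, Theorem 2] states that VCL-SupLinUCB, run with confidence parameter $\delta$ and a large enough constant $C$, satisfies
$$\mathbb E\Big[\Big(R_T-C_1d\sqrt{T\log T\log(1/\delta)}\,\log\log(T/\delta)\Big)_+\Big]\le C_2\,\delta d\sqrt T, \tag{1}$$
where $C_1,C_2$ depend only on $C$. Its proof uses a chaining inequality, a dyadic partition of each action set, and integrated tail bounds for the reward lost between layers. It then applies Jensen's inequality within and across layers. We know of no other proof of this theorem.

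The rate $d\sqrt{T\log T}$ is also attained by Feel-Good Thompson Sampling [12], which allows adaptively chosen action sets; see [9] for high-probability bounds. The analysis in [12] combines a decoupling inequality, an online aggregation bound and an estimate of a log-partition function. It concerns a different policy and does not give the theorem above. Our contribution is the proof rather than the rate, and the proof needs none of the steps listed in these two paragraphs.

**Theorem 1 (Informal).** *VCL-SupLinUCB satisfies (1), even with the subtracted term lowered to $O\big(d\sqrt{T\log T\,(\log(1/\delta)+\log\log T)}\big)$. With one parameter retuned, its expected regret is $O\big(d\sqrt{T\log(1+T/d)}\big)$.*

### 1.3 Proof techniques

**One threshold per layer.** The confidence level in [10] varies with the action and with time. However, the confidence radius is a fixed increasing function $g$ of the action's width, and below the last layer it is only ever compared with $2^{-\zeta}$, where $\zeta$ is the layer. Layer $\zeta$ therefore has a single deterministic width threshold $w_\zeta=g^{-1}(2^{-\zeta})$ and needs a single confidence level. There is no need to partition the actions.

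**One sum for exploration and for errors.** We charge each period to the first layer that either plays an action or has an inaccurate estimate. A charge to layer $\zeta$ costs at most $8\cdot2^{-\zeta}$, whatever later layers do. The number of plays and the expected number of inaccurate estimates are both bounded by multiples of $w_\zeta^{-2}$. Hence the single sum $\sum_\zeta2^{-\zeta}w_\zeta^{-2}$, cut off at a suitable layer, controls both.

**Ingredients from earlier work.** The layers and their independence property are due to Auer [2] and Chu et al. [4]. Varying confidence levels for SupLinUCB, and geometrically growing bounds on layer sizes, come from [10, 11]. Charging regret to the first failure in a nested elimination scheme is an argument we take from the analysis of phased elimination on a fixed action set [13]; see also [3]. The Gaussian averaging in Lemma 4 is as in [6], and Lemma 6 is the standard elliptical potential count [7; 8, Exercise 19.3]. Everything needed for the upper bounds is proved below.

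## 2 The algorithm and main results

Fix $C\ge3$, a scale $\epsilon>0$, and an integer $\zeta_0\ge0$ with $2^{-\zeta_0}\le\sqrt{d/T}$. Define
$$\alpha(w)=\sqrt{\max\{1,\ln(w^2/\epsilon^2)\}},\qquad g(w)=C\sqrt d\,\alpha(w)\,w,\qquad g(0)=0 .$$

> **Algorithm 1 (VCL-SupLinUCB [10]).** Each period $s$ is assigned a layer $\zeta_s\in\{0,\dots,\zeta_0\}$. In period $t$, let
> $$\Lambda_{\zeta,t-1}=I+\sum_{s<t:\,\zeta_s=\zeta}x_sx_s^\top,\qquad \hat\theta_{\zeta,t}=\Lambda_{\zeta,t-1}^{-1}\sum_{s<t:\,\zeta_s=\zeta}r_sx_s,\qquad \omega^x_{\zeta,t}=\|x\|_{\Lambda_{\zeta,t-1}^{-1}}.$$
> Start with $\zeta=0$ and $\mathcal N_{0,t}=D_t$, and repeat until an action is played:
>
> 1. If $\zeta=\zeta_0$, play any $x_t\in\mathcal N_{\zeta,t}$ and set $\zeta_t=\zeta$.
> 2. Otherwise, if $g(\omega^x_{\zeta,t})\le2^{-\zeta}$ for all $x\in\mathcal N_{\zeta,t}$, move to layer $\zeta+1$ with
> $$\mathcal N_{\zeta+1,t}=\Big\{x\in\mathcal N_{\zeta,t}:\ x^\top\hat\theta_{\zeta,t}\ge\max_{y\in\mathcal N_{\zeta,t}}y^\top\hat\theta_{\zeta,t}-2^{1-\zeta}\Big\}.$$
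> 3. Otherwise, play an $x_t\in\mathcal N_{\zeta,t}$ with $g(\omega^{x_t}_{\zeta,t})\ge2^{-\zeta}$ and set $\zeta_t=\zeta$.

As usual for SupLinUCB, the choice in step 3 does not consult the rewards directly. It is any measurable function of $(t,\zeta,\mathcal N_{\zeta,t},\Lambda_{\zeta,t-1})$, and possibly of an independent random seed, on which we condition. The independence property invoked in [10] rests on the same convention.

The algorithm of [10] is the case
$$\epsilon=\frac{\delta\sqrt{d/T}}{\ln^2T\,\ln(1/\delta)},\qquad \zeta_0=\Big\lceil\log_2\big(\sqrt{T/d}/\delta\big)\Big\rceil, \tag{2}$$
with a UCB rule in step 1. A negative value of $\zeta_0$ is read as $0$.

**Theorem 2.** *Let $L=2d\ln(1+T/d)$. For all $\theta$ and $D_1,\dots,D_T$ as in Section 1, Algorithm 1 satisfies*
$$\mathbb E\Big[\Big(R_T-64\,C\sqrt{dTL\,\max\{1,\ln(L/(T\epsilon^2))\}}\Big)_+\Big]\le176\,C\sqrt d\,T\epsilon .$$

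The theorem of [10] follows by substitution.

**Corollary 3.** *For $T\ge2$, $\delta\in(0,1)$ and the parameters (2),*
$$\mathbb E\Big[\Big(R_T-128\,Cd\sqrt{T\ln T\,\max\{1,\,5\ln\ln T+4\ln(1/\delta)\}}\Big)_+\Big]\le\frac{176\,C\,\delta d\sqrt T}{\ln^2T\,\ln(1/\delta)} .$$
*In particular, (1) holds for all $\delta\in(0,1/2]$, with $C_1,C_2$ depending only on $C$.*

*Proof.* Since $L\le4d\ln T$ and $2\ln(1/\delta)\le1/\delta$, we have $L/(T\epsilon^2)\le\delta^{-4}\ln^5T$. Theorem 2 now gives the display. For $\delta\le1/2$, the numbers $a=\ln(1/\delta)$, $b=\ln\ln(T/\delta)$ and $\ln T$ are bounded below by positive absolute constants. So the maximum is at most $1+5b+4a=O(ab^2)$, and the right side is $O(C\delta d\sqrt T)$. ∎

**The range of $\delta$.** For $T\ge3$, the same argument allows any fixed number below $1$ in place of $1/2$. The statement in [10] is printed for $\delta\in(0,1)$, but its proof assumes $\delta\le1/2$ (Lemma 5 there), and some such restriction is necessary. Otherwise, letting $\delta\to1$ in (1) would bound the minimax regret by $C_2d\sqrt T$, contradicting the lower bound of [11].

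Theorem 2 also has two consequences free of iterated logarithms.

i. With $\epsilon=\sqrt{L/T}$, we get $\mathbb E[R_T]\le240\,C\sqrt{dTL}=O\big(d\sqrt{T\log(1+T/d)}\big)$.

ii. With $\epsilon=\delta\sqrt{L/T}$, Markov's inequality gives $R_T\le240\,C\sqrt{dTL\max\{1,2\ln(1/\delta)\}}$ with probability at least $1-\delta$.

## 3 Proof of Theorem 2

The function $g$ is a continuous increasing bijection of $[0,\infty)$. Define the deterministic thresholds $w_\zeta$ by
$$g(w_\zeta)=2^{-\zeta}.$$
The test in step 2 then reads $\omega^x_{\zeta,t}\le w_\zeta$, and the condition in step 3 reads $\omega^{x_t}_{\zeta,t}\ge w_\zeta$. For $\zeta<\zeta_0$, say that layer $\zeta$ *fails at time $t$* if
$$w_\zeta\,\|\hat\theta_{\zeta,t}-\theta\|_{\Lambda_{\zeta,t-1}}>2^{-\zeta}.$$
This event is defined whether or not the algorithm reaches layer $\zeta$ in period $t$.

### 3.1 The confidence region of a layer

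**Lemma 4.** *For every $\zeta<\zeta_0$ and every $t$, layer $\zeta$ fails at time $t$ with probability at most $2\epsilon^2/w_\zeta^2$.*

We first reduce to a fixed design and then apply Markov's inequality.

*Proof.* Take independent variables $\xi_{\zeta',s}$, one for each layer and period, with $\xi_{\zeta',s}$ distributed as $\xi_s$. Use $\xi_{\zeta_s,s}$ as the noise in period $s$. The law of the run is unchanged, because $\zeta_s$ is determined by the noises of earlier periods.

Condition on all $\xi_{\zeta',s}$ with $\zeta'<\zeta$. The periods assigned to each of the layers $0,\dots,\zeta$, and the actions played in them, are now deterministic. Indeed, suppose this holds before period $s$. Then $\Lambda_{\zeta',s-1}$ for $\zeta'\le\zeta$ and $\hat\theta_{\zeta',s}$ for $\zeta'<\zeta$ are deterministic. Together with $D_s$, they determine whether period $s$ stops in one of these layers, in which one, and with which action.

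Write $\Lambda=\Lambda_{\zeta,t-1}$ and $Y=\Lambda^{-1/2}\sum_{s<t:\,\zeta_s=\zeta}\xi_{\zeta,s}x_s$. Under our conditioning, $Y$ is a fixed linear combination of independent noises. So for every $v\in\mathbb R^d$,
$$\mathbb E\,e^{v^\top Y}\le\exp\Big(\tfrac12v^\top\Lambda^{-1/2}(\Lambda-I)\Lambda^{-1/2}v\Big)\le e^{\|v\|_2^2/2}.$$
Averaging both sides over $v\sim N(0,I/2)$ gives $\mathbb E\,e^{\|Y\|_2^2/4}\le2^{d/2}$.

Since $\Lambda^{1/2}(\hat\theta_{\zeta,t}-\theta)=Y-\Lambda^{-1/2}\theta$, we have $\|\hat\theta_{\zeta,t}-\theta\|_\Lambda\le\|Y\|_2+1$. Put $\alpha=\alpha(w_\zeta)\ge1$. Failure implies $\|Y\|_2>C\sqrt d\,\alpha-1\ge2\sqrt d\,\alpha$. By Markov's inequality, this has probability at most
$$\big(\sqrt2\,e^{-\alpha^2}\big)^d\le\sqrt2\,e^{-\alpha^2}\le2\epsilon^2/w_\zeta^2 .$$
The bound is deterministic, so it also holds unconditionally. ∎

### 3.2 Regret in a single time period

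**Lemma 5.** *If $0\le j\le\zeta_t$ and no layer $\zeta<j$ fails at time $t$, then the regret in period $t$ is at most $8\cdot2^{-j}$.*

*Proof.* The regret in one period is at most $2$, so assume $j\ge1$. Each layer $\zeta<j$ executed step 2 and does not fail. By Cauchy–Schwarz,
$$|x^\top(\hat\theta_{\zeta,t}-\theta)|\le w_\zeta\|\hat\theta_{\zeta,t}-\theta\|_{\Lambda_{\zeta,t-1}}\le2^{-\zeta}\qquad\text{for all }x\in\mathcal N_{\zeta,t}.$$
Hence an optimal action $x^*\in D_t$ has estimated reward within $2^{1-\zeta}$ of the maximum in each of these layers, and survives them all. The sets $\mathcal N_{\zeta,t}$ are nested, so $x_t\in\mathcal N_{j,t}$, which gives $(x^*-x_t)^\top\hat\theta_{j-1,t}\le2^{2-j}$. Adding the two estimation errors, each at most $2^{1-j}$, proves the claim. ∎

### 3.3 Layer sizes, and the final summation

Let $T_\zeta$ be the number of periods assigned to layer $\zeta$.

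**Lemma 6.** *For every $\zeta<\zeta_0$, we have $T_\zeta\le L/w_\zeta^2$.*

*Proof.* A period $t$ assigned to layer $\zeta$ multiplies the determinant of that layer's matrix by $1+\omega^2$, where $\omega=\omega^{x_t}_{\zeta,t}$. Since $w_\zeta\le\omega\le1$, this factor is at least $e^{w_\zeta^2/2}$. The final matrix has trace at most $d+T$, so its determinant is at most $(1+T/d)^d=e^{L/2}$. ∎

*Proof of Theorem 2.* Put $u=\max\{\epsilon,\sqrt{L/T}\}$, and let $k\ge0$ be the least integer with $2^{-k}\le g(u)$. Since $L\ge2\ln(1+T)\ge1$, we have $g(u)\ge\sqrt{d/T}\ge2^{-\zeta_0}$. Thus $k\le\zeta_0$.

In period $t$, apply Lemma 5 with $j$ the smallest of $k$, $\zeta_t$ and the layers that fail at time $t$. If $F_\zeta$ denotes the number of periods in which layer $\zeta$ fails, summing over $t$ gives
$$R_T\le8Tg(u)+8\sum_{\zeta<k}2^{-\zeta}\,(T_\zeta+F_\zeta). \tag{3}$$
Lemmas 6 and 4 give
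$$T_\zeta\le Tu^2/w_\zeta^2,\qquad \mathbb E F_\zeta\le2T\epsilon^2/w_\zeta^2 . \tag{4}$$
Both counts are therefore controlled by one estimate:
$$\sum_{\zeta<k}\frac{2^{-\zeta}}{w_\zeta^2}\le\frac{7g(u)}{u^2}. \tag{5}$$

To prove (5), fix $\zeta<k$ and let $\rho=g(w_\zeta)/g(u)$. Minimality of $k$ gives $\rho>2^{k-1-\zeta}\ge1$. Since $\alpha$ is nondecreasing, $1<w_\zeta/u\le\rho$. Therefore
$$\alpha(w_\zeta)^2\le\alpha(u)^2+2\ln\rho\le2\sqrt\rho\;\alpha(u)^2,$$
where we used $\alpha(u)\ge1$ and $1+2\ln\rho\le2\sqrt\rho$. (In the last inequality the gap is smallest at $\rho=4$, where it is positive.) The identity $g(w)/w^2=C^2d\,\alpha(w)^2/g(w)$ now yields
$$\frac{2^{-\zeta}}{w_\zeta^2}\le\frac{2}{\sqrt\rho}\cdot\frac{g(u)}{u^2}\le2\cdot2^{-(k-1-\zeta)/2}\,\frac{g(u)}{u^2}.$$
Summing over $\zeta<k$ proves (5), because $2/(1-2^{-1/2})<7$.

By (4) and (5), the terms of (3) that do not involve $F_\zeta$ total at most $64Tg(u)$ on every run. The remaining terms are nonnegative, so
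$$\mathbb E\big[(R_T-64Tg(u))_+\big]\le112\,T\epsilon^2\,\frac{g(u)}{u^2}\le112\,Tg(\epsilon).$$
The last step uses $g(\epsilon)=C\sqrt d\,\epsilon$ and $\alpha(u)\le u/\epsilon$, which holds because $u\ge\epsilon$. Finally, $g(u)\le g(\sqrt{L/T})+g(\epsilon)$, and hence
$$\mathbb E\Big[\big(R_T-64\,Tg(\sqrt{L/T})\big)_+\Big]\le176\,Tg(\epsilon).$$
Writing out $g$ gives the theorem. ∎

## 4 Conclusions

Once the varying confidence levels are read as one width threshold per layer, the regret bound of [10] follows from a fixed-design tail bound, a determinant count and a geometric series. The argument also shows that the iterated logarithms come only from the original tuning and analysis. Lemma 4 is the only step that needs the action sets to be fixed in advance, so an extension to adaptively chosen sets would have to replace that step.
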